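\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\SCSA}{\operatorname{SCSA}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\etal}{\textit{et al.}}

\title{Cosine Attention without Jacobians:\\ A Short Proof of the LipsFormer Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of LipsFormer (Qi \etal, 2023), which says that scaled cosine similarity attention is Lipschitz continuous and bounds its $\ell_2$ and $\ell_\infty$ constants. The original proof estimates an $ND\times ND$ Jacobian, where $N$ is the number of tokens and $D$ is their dimension. We compare two outputs directly, using the law of cosines and the fact that $\tanh$ is 1-Lipschitz. One inequality then gives both bounds. The $\ell_2$ bound follows in every dimension, with its growth reduced from $N^2$ to $\sqrt N$. The published $\ell_\infty$ bound turns out to be false in general. We prove it for exactly those pairs $(N,D)$ for which it is true, which for $N\ge2$ means $D\le N^2$, and we give a corrected bound for all pairs.
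\end{abstract}

\section{Introduction}

Self-attention is the central module of a Transformer, and its Lipschitz constant measures how much it can amplify a perturbation. For dot-product attention this constant is in general infinite~\cite{kim}. Qi \etal~\cite{qi} therefore built LipsFormer on scaled cosine similarity attention (SCSA), which normalizes queries, keys and values. Their main theorem~\cite[Theorem 1]{qi} bounds the Lipschitz constant of SCSA in two norms.

Earlier work related to this theorem falls into three groups. (1) \emph{Block Jacobians}: Qi \etal~\cite{qi} follow the method of Kim \etal~\cite{kim}, computing each block of the Jacobian and bounding its factors once for each norm. Nair~\cite{nair} refines their $\ell_2$ estimate with a better constant for softmax. (2) \emph{Attention on bounded inputs}: Edelman \etal~\cite{edelman}, Large \etal~\cite{large}, Newhouse \etal~\cite{newhouse} and Emadi~\cite{emadi} measure a perturbation by its largest token and obtain bounds independent of $N$. Castin \etal~\cite{castin} obtain the rate $\sqrt N$ in the Frobenius norm. (3) \emph{Comparison of probability vectors}: Cohen and Fausti~\cite{cohen} bound total variation sharply in terms of changes in log-odds.

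In this paper, we combine the tokenwise viewpoint of the second group with the log-odds viewpoint of the third. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove Lipschitz bounds for SCSA without differentiating attention, softmax or normalization. The whole proof consists of Lemmas~\ref{lem:linear}--\ref{lem:softmax} and Appendix~\ref{app:main}, and it relies on no cited result.
\item We recover the $\ell_2$ bound of~\cite{qi} for all $N,D$, and its $\ell_\infty$ bound for $D\le N^2$, both in stronger form.
\item We find all dimensions in which the published $\ell_\infty$ bound is valid. It already fails for $N=2$ and $D=5$, so no proof can give it without a restriction.
\end{itemize}

\section{Preliminaries}

In this section, we fix notation and recall the bounds to be proved. A sequence of tokens $x_1,\dots,x_N\in\R^D$ forms the rows of $X\in\R^{N\times D}$. We write $|x|$ for Euclidean length. For a weight matrix, $\|W\|_2$ is the largest singular value and $\|W\|_\infty$ is the largest absolute row sum.

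\begin{definition}
For $f:\R^{N\times D}\to\R^{N\times D}$, let $\Lip_p(f)$ be its Lipschitz constant for the $\ell_p$ norm of $\R^{ND}$. Thus sequences are measured by $\|X\|_F=(\sum_i|x_i|^2)^{1/2}$ when $p=2$, and by $\|X\|_{\max}=\max_i\|x_i\|_\infty$ when $p=\infty$.
\end{definition}

\begin{definition}[SCSA~\cite{qi}]
Let $W^Q,W^K,W^V\in\R^{D\times D}$, $\nu,\tau\ge0$ and $\epsilon>0$. Put
\[
\phi(y)=\frac{y}{\sqrt{|y|^2+\epsilon}},\qquad
q_i=\phi\big((W^Q)^\top x_i\big),\quad
k_i=\phi\big((W^K)^\top x_i\big),\quad
v_i=\phi\big((W^V)^\top x_i\big).
\]
The $i$-th output token of $\SCSA(X)$ is
\[
f_i=\nu\sum_{j=1}^N P_{ij}v_j,\qquad\text{where }
P_i=\softmax\big(\tau q_i^\top k_1,\dots,\tau q_i^\top k_N\big)
\]
and $\softmax(s)_j=e^{s_j}/\sum_l e^{s_l}$.
\end{definition}

Negative $\nu$ or $\tau$ can be handled by moving the sign into $W^V$ or $W^Q$. Theorem 1 of~\cite{qi} asserts that
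\begin{align}
\Lip_\infty(\SCSA)&\le \frac{\nu}{\sqrt\epsilon}\Big(N^2\sqrt D\,\tau\|W^K\|_\infty+N\sqrt D\,\tau\|W^Q\|_\infty+2N\|(W^V)^\top\|_\infty\Big),\label{eq:oldinf}\\
\Lip_2(\SCSA)&\le \frac{\nu}{\sqrt\epsilon}\Big(2N(N-1)\tau\|W^K\|_2+2(N-1)\tau\|W^Q\|_2+2N\|W^V\|_2\Big).\label{eq:old2}
\end{align}
We will work with Euclidean lengths throughout and change norms only at the end.

\begin{lemma}\label{lem:linear}
For $W\in\R^{D\times D}$ and $h\in\R^D$,
\[
|W^\top h|\le D\,\|W\|_\infty\|h\|_\infty
\qquad\text{and}\qquad
|W^\top h|\le\sqrt D\,\|W^\top\|_\infty\|h\|_\infty.
\]
\end{lemma}
\begin{proof}
The vector $W^\top h$ is a combination, with coefficients from $h$, of the $D$ rows of $W$. Each row has length at most $\|W\|_\infty$. For the second bound, use $|y|\le\sqrt D\|y\|_\infty$.
\end{proof}

\section{An Assumption for the Published $\ell_\infty$ Bound}

Lipschitz continuity, inequality~\eqref{eq:old2} and our own bounds hold in all dimensions. To deduce~\eqref{eq:oldinf}, we use a condition that is absent from~\cite{qi}.

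\begin{assumption}\label{as:dim}
The dimensions satisfy $D\le N^2$.
\end{assumption}

For a $7\times7$ attention window, this allows every $D\le2401$. Theorem~\ref{thm:range} below shows that the condition is necessary for~\eqref{eq:oldinf} whenever $N\ge2$.

\section{Cosine Attention without Jacobians}

SCSA is assembled from normalization, softmax, and linear and bilinear maps. We first treat normalization and softmax, and then combine the estimates.

\subsection{Lipschitz Estimates for the Modules}

\subsubsection{Unit Vectors Instead of the Normalization Jacobian}

Appending $\sqrt\epsilon$ as an extra coordinate turns $\phi$ into ordinary normalization. We can then apply the law of cosines, in the form that underlies the Dunkl--Williams inequality~\cite{dunkl}.

\begin{lemma}\label{lem:norm}
For all $y,y'\in\R^D$, we have $|\phi(y)|\le1$ and $|\phi(y)-\phi(y')|\le|y-y'|/\sqrt\epsilon$.
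\end{lemma}
\begin{proof}
Write $(y,\sqrt\epsilon)=au$ and $(y',\sqrt\epsilon)=a'u'$, with unit vectors $u,u'$ and $a,a'\ge\sqrt\epsilon$. The first $D$ coordinates of $u$ and $u'$ are $\phi(y)$ and $\phi(y')$. Hence $|\phi(y)|\le1$, and
\[
|y-y'|^2=(a-a')^2+aa'|u-u'|^2\ge\epsilon\,|\phi(y)-\phi(y')|^2.\qedhere
\]
\end{proof}

\subsubsection{Log-Odds Instead of the Softmax Jacobian}

Let $p=\softmax(s)$. For any nonempty proper subset $S$ of the indices,
\begin{equation}\label{eq:tanh}
\sum_{j\in S}p_j-\sum_{j\notin S}p_j=\tanh\theta_S(s),
\qquad\text{where }
\theta_S(s)=\frac12\log\sum_{j\in S}e^{s_j}-\frac12\log\sum_{j\notin S}e^{s_j}.
\end{equation}
This is the identity $\frac{A-B}{A+B}=\tanh(\frac12\log\frac AB)$. It reduces the following known inequality to a statement about one real variable.

\begin{lemma}\label{lem:softmax}
If $p=\softmax(s)$ and $p'=\softmax(s')$, then $\|p-p'\|_1\le\|s-s'\|_\infty$.
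\end{lemma}
\begin{proof}
Assume $p\ne p'$, so that $S=\{j:p_j>p'_j\}$ is nonempty and proper. Let $\delta=\|s-s'\|_\infty$. Passing from $s$ to $s'$ multiplies each exponential by a factor in $[e^{-\delta},e^\delta]$, so it moves each logarithm in~\eqref{eq:tanh} by at most $\delta$. Since $\tanh$ is 1-Lipschitz,
\[
\|p-p'\|_1=\tanh\theta_S(s)-\tanh\theta_S(s')\le|\theta_S(s)-\theta_S(s')|\le\delta.\qedhere
\]
\end{proof}

\subsection{Lipschitz Constant of SCSA}

\begin{theorem}\label{thm:main}
For all $N,D\ge1$, SCSA is Lipschitz continuous, with
\begin{align}
\Lip_\infty(\SCSA)&\le\frac{\nu}{\sqrt\epsilon}\Big(D\,\tau\|W^K\|_\infty+D\,\tau\|W^Q\|_\infty+\sqrt D\,\|(W^V)^\top\|_\infty\Big),\label{eq:newinf}\\
\Lip_2(\SCSA)&\le\frac{\nu}{\sqrt\epsilon}\Big(\sqrt N\,\tau\|W^K\|_2+\tau\|W^Q\|_2+\sqrt N\,\|W^V\|_2\Big).\label{eq:new2}
\end{align}
Consequently, \eqref{eq:old2} always holds, and \eqref{eq:oldinf} holds under Assumption~\ref{as:dim}.
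\end{theorem}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, and Table~\ref{tab:bounds} compares its coefficients with earlier ones. The next theorem settles the dimensions left out by Assumption~\ref{as:dim}. It is proved in Appendix~\ref{app:range} and plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:range}
Fix $N$ and $D$. Inequality~\eqref{eq:oldinf} holds for all weights and all $\nu,\tau,\epsilon$ if and only if either $D\le N^2$, or $N=1$ and $D\le67$. If $N\ge2$ and $D>N^2$, then for every $\nu,\epsilon>0$ and $\tau\ge4$ there are weights for which it fails.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{llcccl}
\toprule
Norm & Bound & Key & Query & Value & Valid for\\
\midrule
$\ell_\infty$ & Qi \etal~\cite{qi} & $N^2\sqrt D$ & $N\sqrt D$ & $2N$ & $D\le N^2$\\
 & Theorem~\ref{thm:main} & $D$ & $D$ & $\sqrt D$ & all $D$\\
\midrule
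$\ell_2$ & Qi \etal~\cite{qi} & $2N(N-1)$ & $2(N-1)$ & $2N$ & all $D$\\
 & Nair~\cite{nair} & $N^2$ & $N$ & $2N$ & all $D$\\
 & Theorem~\ref{thm:main} & $\sqrt N$ & $1$ & $\sqrt N$ & all $D$\\
\bottomrule
\end{tabular}
\caption{Coefficients of the three weight norms for $N\ge2$, omitting $\nu/\sqrt\epsilon$ and $\tau$.}
\label{tab:bounds}
\end{table}

\subsection{Lipschitz Constant of the Network}

The network bound~\cite[Theorem 2]{qi} follows by its original one-line argument. As in~\cite{qi}, the layers between residual blocks are taken to be non-expansive. Suppose there are $L$ blocks $x\mapsto x+g_l(x)/L$, and let $\kappa=\max_l\Lip(g_l)$. Lipschitz constants are submultiplicative under composition, so the constant of the network is at most $(1+\kappa/L)^L\le e^\kappa$. Theorem~\ref{thm:main} bounds the contribution of an SCSA branch to $\kappa$.

\section{Conclusion}

In this paper, we derived Lipschitz bounds for SCSA from an identity for unit vectors and an identity for log-odds. The argument treats both norms at once and strengthens the $\ell_2$ bound of LipsFormer. We also corrected its $\ell_\infty$ bound and determined the dimensions in which the published form is true.

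\appendix

\section{Proof of Theorem 1}\label{app:main}

Take two inputs $X$ and $X'$, and mark all quantities computed from $X'$ with a prime. Let $H=X-X'$, with rows $h_i$. By Lemma~\ref{lem:norm}, all queries, keys and values have length at most $1$. In particular,
\[
|q_i^\top k_j-{q'_i}^\top k'_j|
=|{q'_i}^\top(k_j-k'_j)+(q_i-q'_i)^\top k_j|
\le|k_j-k'_j|+|q_i-q'_i|.
\]
Now split the change in an output token as
\[
f_i-f'_i=\nu\sum_j(P_{ij}-P'_{ij})\,v_j+\nu\sum_jP'_{ij}\,(v_j-v'_j).
\]
The first sum has length at most $\|P_i-P'_i\|_1$, which is at most $\tau\max_j|k_j-k'_j|+\tau|q_i-q'_i|$ by Lemma~\ref{lem:softmax}. The second sum is a convex combination, so it has length at most $\max_j|v_j-v'_j|$. Applying Lemma~\ref{lem:norm} to the three differences gives
\begin{equation}\label{eq:row}
|f_i-f'_i|\le\frac{\nu}{\sqrt\epsilon}\Big(\tau\max_j|(W^K)^\top h_j|+\tau|(W^Q)^\top h_i|+\max_j|(W^V)^\top h_j|\Big).
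\end{equation}

\subsection{Upper Bound on $\Lip_\infty$}

We have $\|f_i-f'_i\|_\infty\le|f_i-f'_i|$ and $\|h_j\|_\infty\le\|H\|_{\max}$. Thus \eqref{eq:row} and Lemma~\ref{lem:linear} give~\eqref{eq:newinf}. Under Assumption~\ref{as:dim} we have $D\le N\sqrt D\le N^2\sqrt D$ and $\sqrt D\le2N$, so \eqref{eq:oldinf} follows.

\subsection{Upper Bound on $\Lip_2$}

The bracket in~\eqref{eq:row} is at most
\[
\big(\tau\|W^K\|_2+\|W^V\|_2\big)\|H\|_F+\tau\|W^Q\|_2\,|h_i|.
\]
Taking the Euclidean norm over $i=1,\dots,N$ and using the triangle inequality gives~\eqref{eq:new2}. For $N\ge2$, this implies~\eqref{eq:old2} term by term. For $N=1$, SCSA does not depend on $\tau$, and \eqref{eq:new2} with $\tau=0$ implies~\eqref{eq:old2}. \qed

\section{Proof of Theorem 2}\label{app:range}

Theorem~\ref{thm:main} covers $D\le N^2$, so assume $D\ge N^2+1$.

\subsection{A Counterexample for $N\ge2$}

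Fix $\nu,\epsilon>0$ and $\tau\ge4$. Let $m=\lfloor N/2\rfloor$, and set $\sigma_j=1$ for $j\le m$ and $\sigma_j=-1$ for $j>m$. Write $\mathbf 1\in\R^D$ for the all-ones vector and $e_1,e_2$ for the first two coordinate vectors. For $\eta>0$ and $t\in\R$, take
\[
W^Q=\mathbf 1e_1^\top,\qquad
W^K=W^V=\eta(e_1-e_2)e_1^\top,\qquad
x_j(t)=t\mathbf 1+\sigma_j\eta^{-2}(e_1-e_2).
\]
Then $\|W^Q\|_\infty=1$, $\|W^K\|_\infty=\eta$ and $\|(W^V)^\top\|_\infty=2\eta$. As $\eta\to0$, the right side of~\eqref{eq:oldinf} therefore tends to
\begin{equation}\label{eq:claimed}
\nu\tau\epsilon^{-1/2}N\sqrt D.
\end{equation}

The normalized tokens are $q_i=g(t)e_1$ and $k_j=v_j=\sigma_j\rho\,e_1$, where
\[
g(t)=\frac{Dt}{\sqrt{D^2t^2+\epsilon}},\qquad \rho=(1+\epsilon\eta^2/4)^{-1/2}.
\]
Identity~\eqref{eq:tanh} with $S=\{1,\dots,m\}$ gives
\[
f_i(t)=\nu\rho\tanh\big(\tau\rho\,g(t)-\beta\big)\,e_1,
\qquad\text{where }
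\beta=\frac12\log\frac{N-m}{m}\in\Big[0,\frac1{N-1}\Big].
\]
Put $c=\beta/\tau<1$, and choose $t_0$ with $g(t_0)=c$. This choice does not depend on $\eta$. Since $\|X(t)-X(t_0)\|_{\max}=|t-t_0|$ and $\frac{dg}{dt}=D\epsilon^{-1/2}(1-g^2)^{3/2}$, differentiating at $t_0$ gives
\begin{equation}\label{eq:actual}
\Lip_\infty(\SCSA)\ge
\frac{\nu\tau\epsilon^{-1/2}\rho^2D(1-c^2)^{3/2}}{\cosh^2((\rho-1)\beta)}
\;\xrightarrow[\eta\to0]{}\;
\nu\tau\epsilon^{-1/2}D(1-c^2)^{3/2}.
\end{equation}
For $N\ge2$ we have $N^2+1\le5(N-1)^2$, and hence $3c^2\le\frac{3}{16(N-1)^2}<\frac1{N^2+1}$. It follows that
\[
(1-c^2)^3\ge1-3c^2>\frac{N^2}{N^2+1}\ge\frac{N^2}{D}.
\]
So the limit in~\eqref{eq:actual} strictly exceeds~\eqref{eq:claimed}, and \eqref{eq:oldinf} fails for all sufficiently small $\eta$.

\subsection{The Single-Token Case}

For $N=1$ we have $\SCSA(x)=\nu\phi((W^V)^\top x)$. Let $c_D=\sqrt\epsilon\,\Lip_\infty(\phi)$. If $c_D\le2$, then \eqref{eq:oldinf} holds by composition. If $c_D>2$, it fails for $\nu>0$, $W^Q=W^K=0$ and $W^V=I$. It remains to compute $c_D$ for $D\ge2$, and for this exact value we do use the derivative of $\phi$.

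With $u=\phi(y)$, which ranges over the open unit ball, the derivative at $y$ is
\[
\epsilon^{-1/2}\sqrt{1-|u|^2}\,(I-uu^\top).
\]
The constant $\Lip_\infty(\phi)$ is the supremum of its absolute row sums. By symmetry, it suffices to consider the first row. Fix $|u|^2=r$ and $|u_1|=\sqrt r\cos\psi$, with $0\le\psi\le\pi/2$. By Cauchy--Schwarz, the first absolute row sum of $I-uu^\top$ is largest when $|u_2|=\dots=|u_D|$. It then equals
\[
1-r\cos^2\psi+r\sqrt{D-1}\,\cos\psi\sin\psi
=1+\frac r2\Big(\sqrt{D-1}\,\sin2\psi-\cos2\psi-1\Big).
\]
Maximizing over $\psi$ yields
\begin{equation}\label{eq:cD}
c_D=\max_{0\le r\le1}\sqrt{1-r}\,\Big(1+\frac{\sqrt D-1}{2}\,r\Big),
\end{equation}
which is nondecreasing in $D$. For $D\ge4$, the maximum occurs at $1-r=\frac{\sqrt D+1}{3(\sqrt D-1)}$, so
\[
c_D^2=\frac{(\sqrt D+1)^3}{27(\sqrt D-1)},
\qquad\text{and}\qquad
c_D\le2\iff3D+109\le(105-D)\sqrt D.
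\]
The last inequality holds at $D=67$, because $310^2=96100<96748=38^2\cdot67$. It fails at $D=68$, because $313^2=97969>93092=37^2\cdot68$. By monotonicity, $c_D\le2$ exactly when $D\le67$. \qed

\section{Comparison with Existing Works}

In this section, we describe which steps of earlier proofs are removed and which ideas are borrowed.

Qi \etal~\cite{qi} compute the Jacobians of the normalizations and of softmax, assemble diagonal and off-diagonal blocks, and bound about ten matrix factors in each of two norms. Nair~\cite{nair} keeps this argument and changes its softmax constant. The proof of Theorem~\ref{thm:main} needs none of these steps.

Three steps in~\cite{qi} also need repair. First, $\|I-uu^\top\|_\infty$ is bounded there by $2$, whereas the calculation leading to~\eqref{eq:cD} shows that its supremum over $|u|<1$ is $(1+\sqrt D)/2$. Second, the query and key derivatives enter the block formula transposed, which produces $\|W^Q\|_\infty$ in place of $\|(W^Q)^\top\|_\infty$. These two points account for the failures with $N=1$ and $N\ge2$, respectively. Third, the $\ell_2$ argument estimates a single block row, whose norm can be smaller than that of the full Jacobian. Theorem~\ref{thm:main} shows that \eqref{eq:old2} is nevertheless true.

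Large \etal~\cite[Proposition 7]{large}, Newhouse \etal~\cite[Theorem C.1]{newhouse} and Emadi~\cite{emadi} are the closest in method. They estimate attention token by token on bounded inputs, in a norm used earlier by Edelman \etal~\cite{edelman}. The split into a change of attention weights and a change of values is standard in this line of work. These estimates, combined with a bound for $\phi$, would also give a tokenwise inequality like~\eqref{eq:row}. Written out in full, that route differentiates attention, bounds the softmax Jacobian and integrates along a segment. Here identity~\eqref{eq:tanh} takes the place of all three steps.

Castin \etal~\cite{castin} established the rate $\sqrt N$ for dot-product attention on bounded inputs by estimating its differential. Inequality~\eqref{eq:new2} is the counterpart for SCSA, and the rate is theirs. Vuckovic \etal~\cite{vuckovic} give an earlier alternative to computing the Jacobian of attention, based on probability measures and Wasserstein distances. Our argument needs only finite sums.

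Lemmas~\ref{lem:linear}--\ref{lem:softmax} are not new as statements. The identity in Lemma~\ref{lem:norm} is classical~\cite{dunkl}. Lemma~\ref{lem:softmax} follows from the sharper bound $\|p-p'\|_1\le2\tanh(\|s-s'\|_\infty/2)$, a consequence of Cohen and Fausti~\cite[Theorem 5.1]{cohen}. Wu and Xu~\cite{wu} also prove such a bound by passing to the set on which one distribution exceeds the other. Our counterexample uses the observation, made exact by Emadi~\cite{emadi}, that softmax is most sensitive when its mass splits into two equal halves.

What we add is the short proof for SCSA assembled from these ingredients, the bounds \eqref{eq:newinf} and \eqref{eq:new2}, and the exact range of validity of~\eqref{eq:oldinf}. We know of no earlier correction of~\eqref{eq:oldinf}.

\end{document}
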